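# When Is a Random-effects Approach to Categorical Predictors and Their Interactions Optimal? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

> The effects of categorical predictors and their interactions are often treated as random although they are fixed. We determine when this can lead to an optimal estimator of the regression mean. The predictors are independent, the table of effects is bounded but otherwise arbitrary, and most cells may be empty or observed once. The benchmark is an oracle that knows the whole table and uses the best rule that ignores the names of the levels. We construct an average of mixed model predictors that asymptotically matches this oracle at every table, given an arbitrarily small advantage in error variance. This holds whenever an *effective number of cells* is polynomially smaller than the sample size $N$. If predictor $j$ has $L_j$ equally frequent levels, that number is $\prod_j\min\{L_j,\exp(\kappa N/L_j)\}$, where $\kappa$ is the capacity of an amplitude-limited Gaussian channel. When it is polynomially larger than $N$, no estimator of any kind matches the oracle. For $q\ge2$ predictors with $L$ levels each, there is thus a sharp transition at $N=L\log L/(q\kappa)$. Below the threshold, the working model also yields intervals with valid average coverage.

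## 1 Introduction

Best linear unbiased prediction (BLUP; e.g., Robinson 1991) was developed for effects drawn from a population, but it has long been applied to fixed effects as well. With one categorical predictor, the practice is justified by compound decision theory (Robbins 1951; Hannan and Robbins 1955). A sufficiently flexible random-effects predictor then does asymptotically as well as the best permutation equivariant rule, even if that rule is chosen with knowledge of the true effects (Jiang and Zhang 2009; Greenshtein and Ritov 2009). Han and Niles-Weed (2024) and Liang and Han (2025) sharpened this comparison. Datta (1991) and Ignatiadis and Kankanala (2026) obtained compound optimality results for hierarchical Bayes rules.

With several categorical predictors, the number of interactions can far exceed the sample size. Sun, Zhang and Jiang (2024) proposed pseudo mixed model prediction (PMMP) for this situation, in which each observed cell receives a working random effect. They found in simulations that PMMP outperforms the Lasso and the elastic net, and they proved consistency when the smallest cell size diverges. Their motivating data, however, have 166 observations in 130 cells. When most cells are observed once, no estimator is uniformly consistent. The meaningful question is then whether a random-effects predictor can be as good as all its competitors at the true, fixed effects.

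Existing results for several predictors address more restricted questions. Brown, Mukherjee and Weinstein (2018) matched the best member of a family of linear shrinkage rules in a two-way additive model. Choi and Wolfe (2014) and Gao et al. (2016) obtained rates for block approximations and block-structured matrices. Wu, Weinstein and Blei (2025) proposed fitting an exchangeable prior to an array. Following Weinstein (2021), they noted that this can be read as a way of constructing equivariant rules. We are not aware of a result that says when the best such rule can be matched in an incomplete layout with unrestricted interactions. The one-way theory does not apply, because the observations on a level of one predictor are linked to those on other levels through the remaining predictors.

The purpose of this paper is to answer that question. We average predictors of PMMP type over ways of merging levels, and show that the average matches the oracle up to a sharp threshold, beyond which nothing does. No additivity, sparsity or low rank is assumed. For example, with $q\ge2$ predictors having $L$ equally frequent levels each, the oracle knows $L^q$ numbers. This knowledge is asymptotically of no use while $N\le(1-\eta)L\log L/(q\kappa)$, and it is of use at $N=(1+\eta)L\log L/(q\kappa)$. The guarantee is similar in spirit to the instance-optimal estimation of a discrete distribution by Valiant and Valiant (2016).

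Section 2 describes the method, and Section 3 gives an example. Section 4 states the main results. Section 5 concerns measures of uncertainty, and Section 6 offers some discussion. All proofs are in the supplementary materials at the end of the paper.

## 2 An averaged pseudo MMP approach

Let $x_i\in\mathbb R^d$ contain the continuous predictors. Let $c_i=(c_{i1},\dots,c_{iq})$ contain the categorical ones, with $c_{ij}\in\{1,\dots,L_j\}$. The model is

$$
y_i=\theta_i+\epsilon_i,\qquad \theta_i=x_i'b+w(c_i),\qquad i=1,\dots,N, \tag{1}
$$

with independent $N(0,\sigma^2)$ errors. The fixed table $w$ is the sum of the intercept, the main effects and the interactions of all orders. We write $\vartheta=(b,w)$, $X=(x_i')_{1\le i\le N}$ and $c=(c_1,\dots,c_N)$. The Euclidean norm is denoted by $|\cdot|$.

A *relabelling* $\pi=(\pi_1,\dots,\pi_q)$ permutes the levels of each predictor. An estimator of $\theta=(\theta_i)_{1\le i\le N}$ is *label-free* if $\hat\theta(y,\pi c)=\hat\theta(y,c)$ for every $\pi$. Examples are PMMP, mixed models with exchangeable crossed effects, low-rank tensor fits, and the Lasso or elastic net on a full set of indicators. When the error variance is $t$, define

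$$
R(\hat\theta;\vartheta,t)=\frac1N\,{\rm E}|\hat\theta-\theta|^2,\qquad
R^*(\vartheta,t)=\inf_{\hat\theta\ \text{label-free}}R(\hat\theta;\vartheta,t). \tag{2}
$$

The expectation is over the design and the errors. The infimum is taken separately for each $\vartheta$, so the oracle may use $b$, $w$, $t$ and the design distribution in choosing its rule.

We say that *the oracle can be matched* if, for every $\delta>0$, there are estimators not depending on $\vartheta$ such that

$$
\limsup_{N\to\infty}\ \sup_\vartheta\,\{R(\hat\theta;\vartheta,\sigma^2)-R^*(\vartheta,\sigma^2+\delta)\}\le0. \tag{3}
$$

The supremum is over the bounded parameters specified in assumption *A1* below.

Our estimator is built in four steps. Fix any constant $G>0$.

(a) Let $n_{jk}$ be the number of observations at level $k$ of predictor $j$. For $n\ge1$, the levels with $n_{jk}=n$ form a *stratum* $\mathcal S_{jn}$, of size $L_{jn}$. A *merging* $\Pi$ partitions each stratum into classes. Two observations belong to the same *group* if, for every predictor, their levels lie in the same class. Let $Z_\Pi$ be the indicator matrix of the groups.

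(b) For each merging, consider the working linear mixed model $y=Xb+Z_\Pi\alpha+\epsilon$. In it, the components of $b$ and $\alpha$ are independent $N(0,G)$, and the error variance is $t$. The density of $y$, denoted by $f_{\Pi,t}$, is normal with mean zero and covariance matrix $V_{\Pi,t}=tI_N+G(XX'+Z_\Pi Z_\Pi')$. The BLUP of $\theta$ is $y-tV_{\Pi,t}^{-1}y$.

(c) If a stratum of size $L$ is divided into classes of sizes $l_1,\dots,l_r$, give it weight $\prod_s(l_s-1)!/L!$. Let $\omega(\Pi)$ be the product of these weights over the strata. This is a probability distribution on mergings. Define

$$
f_t=\sum_\Pi\omega(\Pi)f_{\Pi,t},\qquad
\tilde\theta_t(y)=\sum_\Pi\frac{\omega(\Pi)f_{\Pi,t}(y)}{f_t(y)}\,(y-tV_{\Pi,t}^{-1}y). \tag{4}
$$

(d) Given $\delta>0$, let $T$ be uniform on $[\sigma^2,\sigma^2+\delta]$ and let $\zeta\sim N(0,I_N)$, independently of each other and of the data. Put

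$$
\tilde y=y+(T-\sigma^2)^{1/2}\zeta,\qquad \hat\theta_\delta={\rm E}\{\tilde\theta_T(\tilde y)\mid y,c\}. \tag{5}
$$

Both (4) and (5) are label-free. If no levels are merged, the groups are exactly those of PMMP. The weights in (c) are those of the Chinese restaurant process, so the working model is a version of the infinite relational model of Kemp et al. (2006), stratified by counts. It is never assumed to be true. For now $\sigma^2$ is known; Theorem 2(iii) removes this requirement.

## 3 An example

Consider two independent predictors, each with $L$ equally frequent levels, and no continuous predictor. Let $N=nL$ with $n=\lfloor\sqrt{\log L}\rfloor$. Let $w(k,l)=Bu_kv_l$, where $u$ and $v$ are balanced vectors of signs.

The expected proportion of observations that share a cell with another is at most $N/L^2\to0$. On all remaining observations, PMMP applies one common affine function to $y_i$. By the law of large numbers, its averaged squared error is at least $B^2\sigma^2/(B^2+\sigma^2)-o_{\rm P}(1)$, however its parameters are estimated.

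On the other hand, least squares over the $4^L$ possible pairs of sign vectors is label-free. The usual bound for a finite class shows that its risk is $O(L/N)\to0$. Theorem 2 therefore implies that $\hat\theta_\delta$ is consistent, although it was not told that $w$ is a product. The same theorem applies to every bounded table, including those for which the oracle risk stays positive.

## 4 Asymptotic theory

### 4.1 Approximation of fixed effects by the working model

Throughout, $q,d,\sigma,G$ and the positive constants $B,B_1$ are fixed. Everything else may change with $N$. We use the following conditions.

*A1.* The $x_i$ are nonrandom, $|x_i|\le B_1$, $|b|\le B_1$, and every entry of $w$ lies in $[-B,B]$.

*A2.* The $c_i$ are i.i.d. and independent of the errors. Their components are independent, with arbitrary level frequencies $p_j(k)={\rm P}(c_{ij}=k)$.

*A3.* For at least two predictors $j$,
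$${\rm P}\{\sqrt{\log N}\le Np_j(c_{1j})\le N/(\log N)^3\}\to1.$$

The bound on $w$ holds whenever the coefficients of the indicators are bounded, as in Sun, Zhang and Jiang (2024). Assumption *A2* is the sampling scheme of their simulations, and it allows very unbalanced frequencies. Assumption *A3* is used only for the impossibility result.

The threshold involves the constant

$$
\kappa=\max_\nu I(\xi;\xi+\epsilon),\qquad \xi\sim\nu,\quad \epsilon\sim N(0,\sigma^2). \tag{6}
$$

Here $I$ is mutual information in nats, $\xi$ and $\epsilon$ are independent, and $\nu$ ranges over the distributions on $[-B,B]$. This is the channel capacity studied by Smith (1971). It depends only on $B/\sigma$; for instance, $\kappa\approx0.337$ when $B=\sigma$. Put

$$
\ell(n)=\min\{e^{\kappa n},N/n\},\qquad
K_i=\prod_{j=1}^q\ell\{Np_j(c_{ij})\},\qquad
\hat K_i=\prod_{j=1}^q\ell(n_{j,c_{ij}}). \tag{7}
$$

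We call $K_i$ the *effective number of cells* at observation $i$, and $\hat K_i$ is its sample version. To interpret it, note that $n$ observations can distinguish at most about $e^{\kappa n}$ kinds of level, and that at most $N/n$ levels can be observed $n$ times.

Fix a design $c$. In the *relabelled model*, $\pi$ permutes each stratum uniformly and independently, and

$$
y_i=\theta_i^\pi+\epsilon_i,\qquad \theta^\pi_i=x_i'b+w(\pi c_i). \tag{8}
$$

Let $f_t^*$ be the density of $y$ in this model when the error variance is $t$. Under *A2*, the probability of a design depends only on its counts $n_{jk}$. Since $\pi$ preserves the counts, $\pi c$ has the same distribution as $c$. Hence every label-free procedure has the same risk, or coverage probability, under (1) and under (8).

Write $D$ for the Kullback–Leibler divergence. In the statements and proofs below, $A$, $a$ and $N_0$ denote positive constants that depend only on $\eta$ and the fixed quantities. Their values may change from line to line.

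**Theorem 1.** *Assume A1 and let $\eta\in(0,1)$. For every $N\ge N_0$, every design $c$ and every $\vartheta$,*

$$
D(f^*_{\sigma^2}\,\|\,f_{\sigma^2})\le A\,\big[\#\{i:\hat K_i>N^{1-\eta}\}+N^{1-a}\big].
$$

The proof is given in Section S1. If few of the $\hat K_i$ are large, a single random-effects model is thus within $o(N)$ of every relabelled fixed-effects model. The main step is to show that the levels observed $n$ times can be replaced by about $e^{\kappa n}$ representatives. The representatives need not approximate the table. They only need to reproduce the distribution of the noisy data.

### 4.2 Optimality of the averaged predictor

**Theorem 2.** *Assume A1 and A2, let $\eta\in(0,1)$, and put $\Delta_N={\rm P}(K_1>N^{1-\eta})+N^{-a}$. For $N\ge N_0$, every $\vartheta$ and every $\delta\in(0,1]$, the following hold.*

*(i)* $\displaystyle\int_{\sigma^2}^\infty\{R(\tilde\theta_t;\vartheta,t)-R^*(\vartheta,t)\}\,\frac{dt}{t^2}\le A\Delta_N$*, and the integrand is nonnegative.*

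*(ii)* $R(\hat\theta_\delta;\vartheta,\sigma^2)\le R^*(\vartheta,\sigma^2+\delta)+A\Delta_N/\delta$.

*(iii) If $\Delta_N\to0$, the oracle can be matched. This remains true if $\sigma^2$ is only known to lie in an interval $[v_0,v_1]$ with $v_0>0$.*

The proof is given in Section S2. When $\Delta_N\to0$, part (i) says that the plain average (4) approaches the oracle risk at most error variances. Part (ii) gives a guarantee at a specified variance. Neither estimator uses $B$, $\kappa$ or the frequencies $p_j$.

### 4.3 Sharpness of the threshold

**Theorem 3.** *Assume A1–A3, and suppose that $\liminf{\rm P}(K_1>N^{1+\eta})>0$ for some $\eta>0$. Then there is $\delta>0$ such that*

$$
\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_\vartheta\,\{R(\hat\theta;\vartheta,\sigma^2)-R^*(\vartheta,\sigma^2+\delta)\}>0.
$$

*The infimum is over all estimators, including those that use the labels, $B$, $\sigma$ and the $p_j$.*

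The proof is given in Section S3. It constructs tables in which one part acts as an error-correcting code. The oracle uses that part to recognize the levels, and then reads off interactions that are each observed only once.

For equal frequencies, the two theorems meet without any side condition.

**Corollary 1.** *Assume A1 and A2 with $p_j(k)=1/L_j$. Let $\eta\in(0,1)$ and $K=\prod_j\min\{L_j,e^{\kappa N/L_j}\}$.*

*(i) The oracle can be matched if $K\le N^{1-\eta}$. It cannot be matched if $K\ge N^{1+\eta}$.*

*(ii) Let $q\ge2$ and $L_1=\dots=L_q=L$. The oracle can be matched if $N\le(1-\eta)L\log L/(q\kappa)$ or $N\ge L^{q+\eta}$. It cannot be matched if*

$$
(1+\eta)\frac{L\log L}{q\kappa}\le N\le L^{q-\eta}.
$$

The range $N\ge L^{q+\eta}$ is the classical one, in which the cells are well replicated. In the other favorable range, almost all cells are empty. In both ranges $\Delta_N$ is polynomially small, so $\delta$ and the remainder in Theorem 2(ii) can both be taken polynomially small.

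## 5 Measure of uncertainty

Let $F_i$ be the conditional distribution function of $\theta_i$ given $\tilde y$ under the working model with error variance $T$, where $T$ and $\tilde y$ are as in (5). It is a finite mixture of normal distributions. Let $F_i^*$ be the corresponding conditional distribution function of $\theta_i^\pi$ under (8), which only the oracle can compute. For $\rho\in(0,1)$ and $\beta>0$, define

$$
\mathcal I_i=[F_i^{-1}(\rho/2)-\beta,\ F_i^{-1}(1-\rho/2)+\beta].
$$

**Theorem 4.** *Assume A1, A2 and $\Delta_N\to0$. Fix $\delta\in(0,1]$, $\rho$ and $\beta$, and let $d_{\rm L}$ be the Lévy distance.*

*(i) Under (8),* $\ \sup_\vartheta N^{-1}\sum_i{\rm P}\{d_{\rm L}(F_i,F_i^*)>\beta\}\to0$.

*(ii) Under the fixed-effects model (1),* $\ \liminf_N\inf_\vartheta N^{-1}\sum_i{\rm P}(\theta_i\in\mathcal I_i)\ge1-\rho$.

The proof is given in Section S4. The working model thus recovers the oracle's conditional distribution for a typical observation. The margin $\beta$ can be arbitrarily small, and is there because $F_i^*$ may have large atoms. The coverage is an average over the observations.

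## 6 Discussion and concluding remark

Sun, Zhang and Jiang (2024) argued that the difficulty of estimating the mean should be measured by the number of groups rather than the number of coefficients. When the aim is to do as well as any label-free method, the relevant number can be much smaller still. It is the effective number of cells in (7).

Theorem 1 holds for every design. The proof of Theorem 2 therefore also covers dependent or fixed designs, with $\hat K_i$ in place of $K_i$, provided the risk is averaged over the relabellings in (8). Independence is what identifies this average with the risk at one fixed table.

The results have several limits. The sum in (4) has exponentially many terms, and we make no claim about computing it in polynomial time. The number of predictors is fixed, and the errors are normal. The critical window $K_1=N^{1+o(1)}$ is not treated. Finally, we do not know whether $\delta$ can be set to zero in (3) at every error variance.

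## Supplementary Materials

### S1 Proof of Theorem 1

By rescaling, take $\sigma=1$. Let $\phi$ denote the standard normal density in any dimension. We use the following facts about (6), from Smith (1971). The maximum is positive and is attained at some $\nu^*$. The density $\varphi^*$ of $\xi+\epsilon$ under $\nu^*$ satisfies

$$
D\{\phi(\cdot-u)\,\|\,\varphi^*\}\le\kappa\qquad\text{for all }|u|\le B. \tag{9}
$$

Put

$$
\beta=\frac{\eta}{16q},\qquad a_1=\min\Big\{\beta,\frac{\beta^2\kappa}{8B^2}\Big\},\qquad \lambda=\min\Big\{\frac12,\frac{a_1\kappa}{16B^2}\Big\},\qquad m(n)=\lceil e^{\kappa n}N^{4\beta}\rceil .
$$

In Lemmas 1–3, $1\le n\le\kappa^{-1}\log N$ and $M=e^{\kappa n}N^{2\beta}$. A *family* is a list of densities $g_u=\phi(\cdot-\mu_u)$, $1\le u\le L$, with $\mu_u\in[-B,B]^n$. Its average is $\bar g=L^{-1}\sum_ug_u$.

**Lemma 1.** *For every family,* $L^{-1}\sum_u\int g_u1(g_u>M\bar g)\le2N^{-a_1}$.

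*Proof.* Let $g^*(z)=\prod_{i=1}^n\varphi^*(z_i)$. If $g_u>M\bar g$, then either $\bar g<N^{-\beta}g^*$ or $g_u>e^{\kappa n}N^\beta g^*$. The first event has probability at most $N^{-\beta}$ under $\bar g$.

Under $g_u$, the function $\log(g_u/g^*)$ has mean at most $\kappa n$, by (9). Its $i$th partial derivative is $\mu_{ui}-{\rm E}_{\nu^*}(\xi\mid\xi+\epsilon=z_i)$, so it is $2B\sqrt n$-Lipschitz. By Gaussian concentration, the second event has probability at most $\exp\{-\beta^2(\log N)^2/(8B^2n)\}\le N^{-a_1}$ under $g_u$. ∎

The next lemma replaces a random permutation by independent draws. Han and Niles-Weed (2024) made such a comparison for one common family. Here each level has its own family, and we need the exponent $\kappa$.

**Lemma 2.** *Let $L\ge m(n)$, and let $(g_{ku})_{u\le L}$ be a family for each $k\le L$. Put*

$$
P(z)=\frac1{L!}\sum_\pi\prod_kg_{k,\pi(k)}(z_k),\qquad Q(z)=\prod_k\bar g_k(z_k).
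$$

*Then* $\int P^{1+\lambda}Q^{-\lambda}\le\exp(24LN^{-a_1})$.

*Proof.* Let $\psi(r)=(r!)^{1/r}$ and $\psi(0)=0$. Brègman (1973) proved that a square 0–1 matrix with row sums $r_k$ has permanent at most $\prod_k\psi(r_k)$. We extend this to nonnegative matrices by multilinearity, as in Soules (2003).

Stirling's bounds give $\psi(L)\ge L/e$ and, for $r\ge1$,
$$\psi(r)\le(r/e)(e\sqrt r)^{1/r}\le(r/e)(1+2r^{-1/2}).$$
Fix $z$ and let $r_k(s)=\#\{u:g_{ku}(z_k)>s\}$, so that $\int_0^\infty r_k(s)\,ds=L\bar g_k$. Writing $g_{ku}=\int_0^\infty1(g_{ku}>s)\,ds$ in each row, we obtain

$$
P\le\prod_k\int_0^\infty\frac{\psi\{r_k(s)\}}{\psi(L)}\,ds\le Q\prod_k(1+2E_k),\qquad E_k=\frac1{L\bar g_k}\int_0^\infty\sqrt{r_k(s)}\,ds\le1 .
$$

Split the last integral at $s=M\bar g_k$. Use the Cauchy–Schwarz inequality below this point and $\sqrt r\le r$ above it. This gives

$$
E_k\le\sqrt{M/L}+\frac1{L\bar g_k}\sum_ug_{ku}1(g_{ku}>M\bar g_k).
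$$

Under $Q$ the $E_k$ are independent, and by Lemma 1 their means are at most $3N^{-a_1}$. Since $(1+2E_k)^2\le1+8E_k$, we get $\int P^2/Q\le\exp(24LN^{-a_1})$. Finally, $\int P^{1+\lambda}Q^{-\lambda}\le(\int P^2/Q)^\lambda$ by Jensen's inequality. ∎

The third lemma is a form of soft covering (Wyner 1975; Han and Verdú 1993). Cuff (2016) used concentration to make soft covering hold in many cases at once.

**Lemma 3.** *Consider at most $N^{qn}$ families with the same $n$ and $L$, and let $m=m(n)$. For $N\ge N_0$, there are $s_1,\dots,s_m\in\{1,\dots,L\}$, not necessarily distinct, such that every one of the families satisfies*

$$
\int\bar g^{1+\lambda}\hat g^{-\lambda}\le1+2N^{-a_1/4},\qquad\text{where }\ \hat g=\frac1m\sum_{l=1}^mg_{s_l}.
$$

*Proof.* Draw the $s_l$ independently and uniformly. For one family, let ${\rm TV}=\int(\bar g-\hat g)_+$. Put $g_u^\circ=g_u1(g_u\le M\bar g)$, and define $\bar g^\circ$ and $\hat g^\circ$ accordingly. Then

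$$
(\bar g-\hat g)_+\le\bar g-\bar g^\circ+|\bar g^\circ-\hat g^\circ|,\qquad {\rm var}(\hat g^\circ)\le M\bar g^2/m .
$$

By Lemma 1, ${\rm E}({\rm TV})\le2N^{-a_1}+\sqrt{M/m}\le3N^{-a_1}$.

Changing one $s_l$ changes ${\rm TV}$ by at most $1/m$. The bounded differences inequality gives
$${\rm P}({\rm TV}>4N^{-a_1})\le\exp(-2mN^{-2\beta})\le\exp(-2N^{2\beta}).$$
There are at most $\exp\{q(\log N)^2/\kappa\}$ families. Hence, for $N\ge N_0$, some choice of the $s_l$ gives ${\rm TV}\le4N^{-a_1}$ for all of them.

Let $r=\bar g/\hat g$, and note that $r^\lambda-1\le r^\lambda(1-1/r)_+$. By the Cauchy–Schwarz and Jensen inequalities,

$$
{\rm E}_{\bar g}(r^\lambda)-1\le\{{\rm E}_{\bar g}(r)\}^\lambda\,{\rm TV}^{1/2}.
$$

Joint convexity of $x^2/y$ gives ${\rm E}_{\bar g}(r)\le\max_{u,v}\int g_u^2/g_v\le e^{4B^2n}\le N^{4B^2/\kappa}$. The right side of the display is therefore at most $N^{a_1/4}\cdot2N^{-a_1/2}$. ∎

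We now prove the theorem. Call observation $i$ *bad* if $\hat K_i>N^{1-\eta}$, and *good* otherwise. Let $N_{\rm b}$ be the number of bad observations. A nonempty stratum $\mathcal S_{jn}$ is *ignored* if $\ell(n)>N^{1-\eta}$. Since $\ell\ge1$, all observations in an ignored stratum are bad. Any other nonempty stratum is *large* if $L_{jn}\ge m(n)$, and *small* otherwise. A large stratum has $n\le\kappa^{-1}\log N$.

*Step 1: replacing levels by representatives.* In (8), level $k$ of predictor $j$ carries the label $\pi_j(k)$. Fix all labels of the predictors other than $j$. As the label of a level $k\in\mathcal S_{jn}$ ranges over $\mathcal S_{jn}$, the densities of $(y_i-x_i'b)_{i:c_{ij}=k}$ form a family. This family is determined by $(q-1)n$ labels, each of which is one of at most $N$ observed levels. Thus at most $N^{qn}$ families can arise for a given stratum. For each large stratum, choose representatives by Lemma 3 for all these families at once.

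For $j=1,\dots,q$ in turn, make two changes in all large strata of predictor $j$. First replace the permutation by independent uniform labels from the stratum. Then replace these by labels $s_l$, with independent indices $l$ uniform on $\{1,\dots,m(n)\}$. Let $P_0=f_1^*,P_1,\dots,P_{2q}$ be the successive densities of $y$.

At each change, condition on all labels that are not being changed. Their distribution is the same before and after the change. Given these labels, the data in different large strata of predictor $j$ are independent, and the remaining data have the same distribution under both densities. Apply Lemma 2 to each stratum, or Lemma 3 to each level. There are at most $N$ observed levels and $x^{1+\lambda}y^{-\lambda}$ is jointly convex, so

$$
\log\int P_{l-1}^{1+\lambda}P_l^{-\lambda}\le24N^{1-a_1/4},\qquad 1\le l\le2q.
$$

Now use the inequality ${\rm E}_P(h)\le D(P\|Q)+\log{\rm E}_Q(e^h)$ with $P=P_0$, $Q=P_{l-1}$ and $h=\lambda\log(P_{l-1}/P_l)$. It gives

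$$
D(P_0\|P_l)\le(1+\lambda^{-1})D(P_0\|P_{l-1})+24\lambda^{-1}N^{1-a_1/4}.
$$

After $2q$ steps,

$$
D(P_0\|P_{2q})\le AN^{1-a_1/4}. \tag{10}
$$

*Step 2: counting classes and groups.* The latent variables of $P_{2q}$ are the indices in the large strata and the permutations in the other strata. They determine a merging $\Pi$ as follows. In a large stratum, merge levels with the same index. In a small stratum, merge nothing. In an ignored stratum, merge everything.

A stratum that is not ignored then has at most $h_{jn}=\min\{L_{jn},m(n)\}$ classes. Put $v_{jn}=1$ if $e^{\kappa n}\le N/n$, and $v_{jn}=nL_{jn}/N$ otherwise. Since $\sum_nnL_{jn}=N$,

$$
h_{jn}\le2N^{4\beta}\ell(n)v_{jn},\qquad \sum_nv_{jn}\le1+\kappa^{-1}\log N .
$$

All observations in a group have the same vector of counts, so they are all good or all bad. Summing $\prod_jh_{j,n_j}$ over the good count vectors shows that the number of good groups is at most

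$$
N^{1-\eta}\{2N^{4\beta}(1+\kappa^{-1}\log N)\}^q\le AN^{1-\eta/2}.
$$

The same inequalities bound the total number of classes in strata that are not ignored. Each predictor has at most $\sqrt{2N}$ nonempty strata. Hence there is $H\le AN^{1-\eta/2}$ that bounds both the number of good groups and $\sum_{j,n}h_{jn}$, where we set $h_{jn}=1$ for ignored strata.

*Step 3: comparing the weights.* Consider a large stratum of size $L$, and write $m=m(n)\le L\le N$. A given partition with class sizes $l_1,\dots,l_r$, $r\le m$, has probability at most $m^{r-L}$. The multinomial theorem gives $m^{-L}\le\prod_sl_s!/L!$. The probability is therefore at most $(mL)^r\le N^{2m}$ times the weight of the partition.

The partition used in a small stratum has weight $1/L!\ge N^{-L}$. The one used in an ignored stratum has weight $1/L\ge1/N$. Multiplying over the strata, the probability of obtaining any given $\Pi$ is at most $N^{2H}\omega(\Pi)$.

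*Step 4: comparing the densities.* Fix the latent variables, and let $Xb+\mu$ be the resulting mean of $y$. Setting the bad coordinates of $\mu$ to zero gives a vector $Z_\Pi\alpha^0$. Here $\alpha^0$ has at most $H$ nonzero entries, all in $[-B,B]$. Moreover,

$$
\phi(y-Xb-\mu)\le\phi(y-Xb-Z_\Pi\alpha^0)\exp\Big(B\sum_{i\ \rm bad}|y_i-x_i'b|\Big).
$$

The variational formula for ridge regression gives

$$
y'V_{\Pi,1}^{-1}y\le|y-Xb-Z_\Pi\alpha^0|^2+(|b|^2+|\alpha^0|^2)/G .
$$

Let $N_g$ denote the group sizes. By Sylvester's determinant identity and Hadamard's inequality,

$$
\log\det V_{\Pi,1}\le d\log(1+GNB_1^2)+\sum_g\log(1+GN_g)\le GN_{\rm b}+AH\log N,
$$

where we used $\log(1+x)\le x$ for the bad groups. These three bounds compare $\phi(y-Xb-\mu)$ with $f_{\Pi,1}(y)$. Average over the latent variables and use Step 3 to get

$$
\log\frac{P_{2q}(y)}{f_1(y)}\le B\sum_{i\ \rm bad}|y_i-x_i'b|+A(N_{\rm b}+H\log N).
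$$

Under $P_0$, ${\rm E}|y_i-x_i'b|\le B+1$. Taking expectations and adding (10) proves Theorem 1. ∎

### S2 Proof of Theorem 2

Bounding the risk of a Bayes rule through a divergence from a mixture goes back at least to Barron (1987). We use the following form, which comes from the mismatched estimation identity of Verdú (2010).

**Lemma 4.** *Let $P_t$ and $Q_t$, $t\ge t_0$, be obtained from two finite mixtures of nondegenerate normal densities by convolution with $N\{0,(t-t_0)I\}$. Then*

$$
\int_{t_0}^\infty{\rm E}_{P_t}|\nabla\log P_t-\nabla\log Q_t|^2\,dt\le2D(P_{t_0}\|Q_{t_0}).
$$

*Proof.* Both densities solve the heat equation $\partial_t=\frac12\nabla^2$. Integration by parts gives

$$
\frac d{dt}D(P_t\|Q_t)=\frac12\int(\nabla^2P_t)\log\frac{P_t}{Q_t}-\frac12\int\frac{P_t}{Q_t}\nabla^2Q_t=-\frac12\int P_t\Big|\nabla\log\frac{P_t}{Q_t}\Big|^2 .
$$

These operations are valid because, locally uniformly in $t$, every integrand is bounded by $P_t$ times a polynomial. Integrate in $t$ and use $D\ge0$. ∎

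We first pass from $\hat K_1$ to $K_1$. Given $c_{1j}=k$, put $p=p_j(k)$. The count $n=n_{jk}$ is distributed as $1+{\rm Bin}(N-1,p)$. Let $\beta=\eta/(2q)$. We claim that

$$
{\rm P}\{\ell(n)>N^\beta\ell(Np)\}\le AN^{-a}.
$$

If $\ell(Np)=1/p$, this follows from Markov's inequality, because ${\rm E}(N/n)\le1/p$. Otherwise $\ell(Np)=e^{\kappa Np}$ and $Np\le\max(1,\kappa^{-1}\log N)$. The event then requires $n>Np+\beta\kappa^{-1}\log N$, and Bernstein's inequality gives the claim.

Consequently ${\rm P}(\hat K_1>N^{1-\eta/2})\le A\Delta_N$. Theorem 1, applied with $\eta/2$, gives

$$
{\rm E}\,D(f^*_{\sigma^2}\|f_{\sigma^2})\le AN\Delta_N. \tag{11}
$$

Work under (8) with error variance $t$. Let $\theta_t^*={\rm E}(\theta^\pi\mid y,c)$ and $r(t)=N^{-1}{\rm E}|\theta^*_t-\theta^\pi|^2$. The function $r$ is nondecreasing, because one can always add noise. Every label-free estimator satisfies

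$$
R(\hat\theta;\vartheta,t)=r(t)+N^{-1}{\rm E}|\hat\theta-\theta_t^*|^2, \tag{12}
$$

so $r(t)\le R^*(\vartheta,t)$. Differentiating the mixture densities gives $\theta_t^*=y+t\nabla\log f_t^*$ and $\tilde\theta_t=y+t\nabla\log f_t$. By Lemma 4 and (11),

$$
\int_{\sigma^2}^\infty N^{-1}{\rm E}|\tilde\theta_t-\theta_t^*|^2\,\frac{dt}{t^2}\le A\Delta_N. \tag{13}
$$

Together with (12), this proves (i). The integrand in (i) is nonnegative because $\tilde\theta_t$ is label-free.

By Jensen's inequality, (12) and (13),

$$
R(\hat\theta_\delta;\vartheta,\sigma^2)\le\frac1\delta\int_{\sigma^2}^{\sigma^2+\delta}R(\tilde\theta_t;\vartheta,t)\,dt\le r(\sigma^2+\delta)+\frac{A\Delta_N}{\delta}.
$$

This proves (ii) and, since $r$ is nondecreasing, the first assertion of (iii).

For unknown $\sigma^2$, let $\mathcal V=\{v_0+l/N:0\le l\le\lceil N(v_1-v_0)\rceil\}$ and $\bar f_s=|\mathcal V|^{-1}\sum_{v\in\mathcal V}f_{v+s}$. Some $v\in\mathcal V$ lies in $[\sigma^2,\sigma^2+1/N]$. For this $v$,
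$$f_{\sigma^2}\le(v/\sigma^2)^{N/2}f_v\le e^{1/(2v_0)}f_v.$$
Thus replacing $f_{\sigma^2}$ by $\bar f_0$ adds only $O(\log N)$ to (11).

Let $S$ be uniform on $[0,\delta]$ and $\tilde y=y+\sqrt S\zeta$. The argument for (ii) shows that

$$
{\rm E}\{\tilde y+(\sigma^2+S)\nabla\log\bar f_S(\tilde y)\mid y,c\} \tag{14}
$$

satisfies (3). Replace the one occurrence of $\sigma^2$ in (14) by $\hat\sigma^2=\max_iy_i^2/(2\log N)$, truncated to $[v_0,v_1]$. The means are bounded, so $\hat\sigma^2\to\sigma^2$ in probability, uniformly in $\vartheta$.

Finally, $|\nabla\log\bar f_s(z)|\le|z|/v_0$, because $\bar f_s$ is a mixture of centered normal densities with covariance matrices at least $v_0I_N$. By the Cauchy–Schwarz inequality, the replacement changes (14) by a vector whose expected squared norm is $o(N)$, uniformly in $\vartheta$. The risk of (14) is bounded, so it changes by $o(1)$. ∎

### S3 Proofs of Theorem 3 and Corollary 1

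We may assume $\eta\le1$, and we take $b=0$. We construct a random table $w$, independent of the design and the errors, such that

$$
\liminf_N\ \inf_{\hat\theta}{\rm E}_wR(\hat\theta;\vartheta,\sigma^2)>0,\qquad {\rm E}_wR^*(\vartheta,\sigma^2+\delta)\to0. \tag{15}
$$

The theorem follows, because a supremum is at least an average.

*Step 1: choosing exponents.* For large $N$, we have $1\le\ell(n)\le N$ for all $0<n\le N$. Put $\beta=\eta/(4q)$. Round each of the numbers $\log\ell\{Np_j(c_{1j})\}/\log N$ down to a multiple of $\beta$. There are at most $(1+1/\beta)^q$ possible vectors. Hence one vector with sum exceeding $1+3\eta/4$ has probability at least some $\gamma_1>0$ that does not depend on $N$.

Let $J$ index the positive coordinates of this vector, and write those coordinates as $\tau_j+\beta$. Then $0\le\tau_j\le1-\beta$ and $\sum_{j\in J}\tau_j\ge1+\eta/2$. Call a level $k$ of predictor $j\in J$ a *candidate* if

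$$
p_j(k)\le N^{-\tau_j-\beta},\qquad \kappa Np_j(k)\ge(\tau_j+\beta)\log N. \tag{16}
$$

With probability at least $\gamma_1$, $c_{1j}$ is a candidate for every $j\in J$.

Put $\gamma=\beta/(4q)$. By continuity of mutual information in the noise variance, choose $\delta>0$ such that, for $\xi\sim\nu^*$ and $\epsilon'\sim N(0,\sigma^2+2\delta)$,

$$
I(\xi;\xi+\epsilon')>\kappa(1-\beta/2). \tag{17}
$$

*Step 2: the random table.* Call a level an *anchor* if its frequency is in the range given in *A3*. Assign types to levels independently, as follows.

- Each candidate is *marked* with probability $\gamma$. A marked level of predictor $j$ receives one of $m_j=\lceil N^{\tau_j}\rceil$ *fine* types, chosen uniformly.
- An unmarked anchor receives one of $m_0=\lceil(\log N)^3\rceil$ *coarse* types, chosen uniformly.
- Every other level receives the *null* type.

Let $W$ be an array indexed by $q$-tuples of types, with i.i.d. entries from $\nu^*$. Define $w$ at a cell to be the entry of $W$ at the types of its levels.

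*Step 3: no estimator is consistent.* With probability at least $\gamma^q\gamma_1$, the level $c_{1j}$ is marked for every $j\in J$. Given this event, another observation has the same type as observation 1 in predictor $j\in J$ with probability at most $p_j(c_{1j})+1/m_j\le2N^{-\tau_j}$. These coincidences are independent over $j$. The probability that some other observation shares the whole tuple of types is thus at most $2^qN^{-\eta/2}$.

Reveal the design and all types to the estimator. If the tuple of observation 1 is not shared, then $\theta_1\sim\nu^*$ is independent of all the other responses. Its mean squared error is then at least ${\rm E}\{{\rm var}(\xi\mid\xi+\epsilon)\}$. This is positive, because $\kappa>0$ implies that $\nu^*$ is nondegenerate. The same argument applies to every observation, which proves the first part of (15).

*Step 4: giving the oracle a hint.* Let $\bar c$ be the design with the levels renamed in order of first appearance. For each value of $W$, the rule ${\rm E}(\theta\mid y,\bar c,W)$ is label-free. Let $\mathcal M(t)$ be its total mean squared error at error variance $t$, averaged over the random table. Then ${\rm E}_wR^*(\vartheta,t)\le\mathcal M(t)/N$.

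Let $U$ record, for each level appearing in $\bar c$, whether it is marked, and its type if it is not. Define $\mathcal M_U(t)$ like $\mathcal M(t)$, but conditioning also on $U$.

For large $N$, every level of non-null type has $Np_j(k)\ge\sqrt{\log N}$. Each predictor therefore has at most $N_1=\lceil N/\sqrt{\log N}\rceil$ such levels among its at most $N$ observed ones. Hence the entropy of $U$ given $\bar c$ is at most

$$
qN_1\log\{eN(m_0+1)/N_1\}=o(N).
$$

Apply Lemma 4 to the densities of $y$ given $(\bar c,W,U)$ and given $(\bar c,W)$, and take expectations. With the mutual information evaluated at variance $\sigma^2+\delta$, we obtain

$$
\int_{\sigma^2+\delta}^\infty\{\mathcal M(t)-\mathcal M_U(t)\}\,\frac{dt}{t^2}\le2I(U;y\mid\bar c,W)=o(N).
$$

The integrand is nonnegative, and both $\mathcal M$ and $\mathcal M_U$ are nondecreasing. Therefore

$$
\mathcal M(\sigma^2+\delta)\le\mathcal M_U(\sigma^2+2\delta)+o(N). \tag{18}
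$$

*Step 5: decoding the fine types.* Let the error variance be $\sigma^2+2\delta$. Given $(\bar c,W,U)$, the mean $\theta_1$ is determined by the fine types of the marked levels of observation 1. We show that each of these types can be recovered with probability tending to one.

Condition on $c_{1j}=k$ being marked, and choose $j'\ne j$ satisfying *A3*. Call an observation $i\ge2$ *usable* if $c_{ij}=k$, none of its other levels is marked, and $c_{ij'}$ has a coarse type. Usability can be read from $(\bar c,U)$.

The total frequency of the marked levels of any predictor has mean at most $\gamma$. By (16), its variance is at most $N^{-\beta}$. By this and *A3*, the types are, with probability tending to one, such that each $i\ge2$ is usable with conditional probability at least $(1-q\gamma)p_j(k)$. By (16) and Chebyshev's inequality, the number of usable observations is then at least

$$
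n_0=\lfloor(1-2q\gamma)(\tau_j+\beta)\kappa^{-1}\log N\rfloor
$$

with probability tending to one, uniformly in $k$. Keep the first $n_0$ of them.

The sum of the squared frequencies of the coarse types of predictor $j'$ has mean at most $2(\log N)^{-3}$. Their total frequency exceeds $1/2$ with probability tending to one. Since $n_0=O(\log N)$, the retained observations have distinct coarse types in predictor $j'$ with probability tending to one.

These events do not involve $W$ or the errors. When they hold, each of the $m_j$ possible fine types of level $k$ specifies a vector of $n_0$ means, and all $m_jn_0$ of these means are different entries of $W$. They are thus i.i.d. from $\nu^*$. The retained responses equal one of the vectors plus noise. This is a random code, with rate

$$
\frac{\log m_j}{n_0}\le\frac{\kappa(1-\beta)}{1-\beta/2}+o(1)\le\kappa(1-\beta/2)+o(1).
$$

We use the threshold decoder of Shannon (1957). Accept a type if its likelihood ratio against the i.i.d. density of $\xi+\epsilon'$ exceeds $m_je^{\sqrt{n_0}}$. By Markov's inequality, the probability that some wrong type is accepted is at most $e^{-\sqrt{n_0}}$. By (17) and the law of large numbers, the true type is accepted with probability tending to one.

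Thus $\theta_1$ is recovered exactly with probability tending to one. The means are bounded and the observations are exchangeable, so $\mathcal M_U(\sigma^2+2\delta)=o(N)$. With (18), this proves the second part of (15). ∎

*Proof of Corollary 1.* Here $K_1=K$, so the positive half of (i) follows from Theorem 2. Suppose $K\ge N^{1+\eta}$. Each factor of $K$ is at most $N$, so at least two factors are at least $N^{\eta/q}$. For those two predictors, $L_j\ge N^{\eta/q}$ and $N/L_j\ge\eta\log N/(q\kappa)$. Hence *A3* holds, and Theorem 3 applies with $\eta/2$.

For (ii), suppose first that $N\le(1-\eta)L\log L/(q\kappa)$. Then $K\le L^{1-\eta}\le N^{1-\eta}$ if $N\ge L$, and $K\le e^{q\kappa}$ otherwise. If $N\ge L^{q+\eta}$, then $K\le L^q\le N^{q/(q+\eta)}$.

In the intermediate range there are two cases. If $\kappa N/L\ge\log L$, then $K=L^q\ge N^{q/(q-\eta)}$. Otherwise $N<\kappa^{-1}L\log L$, and $K\ge L^{1+\eta}\ge N^{1+\eta/2}$ for large $N$. Part (i) applies in every case. ∎

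### S4 Proof of Theorem 4

Work under (8), and put $B_2=B+B_1^2$, so that $|\theta_i^\pi|\le B_2$. Condition on $c$ and $T=t$. Let $\Lambda_i$ and $\Lambda_i^*$ be the log moment generating functions of $F_i$ and $F_i^*$, and let $e_i$ be the $i$th unit vector.

Replacing $\tilde y$ by $\tilde y+tue_i$ multiplies the likelihood of a mean vector $\theta$ by $\exp(u\theta_i-u\tilde y_i-tu^2/2)$. This has two consequences. First,

$$
\frac{d}{du}\{\Lambda_i(u)-\Lambda_i^*(u)\}=(\tilde\theta_{t,i}-\theta^*_{t,i})(\tilde y+tue_i).
$$

Second, for $|u|\le1$ and $|\tilde y_i|\le A_0$, we have $f_t^*(\tilde y)\le e^{B_2+A_0+t/2}f_t^*(\tilde y+tue_i)$. Since $\Lambda_i(0)=\Lambda^*_i(0)=0$, the Cauchy–Schwarz inequality and a change of variable give

$$
{\rm E}\Big\{1(|\tilde y_i|\le A_0)\sup_{|u|\le1}|\Lambda_i(u)-\Lambda_i^*(u)|^2\Big\}\le2e^{B_2+A_0+t/2}\,{\rm E}(\tilde\theta_{t,i}-\theta_{t,i}^*)^2 .
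$$

Average over $i$, $c$ and $T$. By (13), the right side tends to zero, uniformly in $\vartheta$. Also, ${\rm P}(|\tilde y_i|>A_0)\to0$ uniformly as $A_0\to\infty$. Hence, for a uniformly chosen index $i$, $\sup_{|u|\le1}|\Lambda_i-\Lambda_i^*|\to0$ in probability, uniformly in $\vartheta$.

For every $\beta>0$ there is $\beta'>0$ with the following property: if $F^*$ is supported on $[-B_2,B_2]$ and $\sup_{|u|\le1}|\Lambda-\Lambda^*|\le\beta'$, then $d_{\rm L}(F,F^*)\le\beta$. Otherwise there would be counterexamples with $\beta'\to0$, and a subsequence along which $F^*$ converges weakly. Along this subsequence, the moment generating functions of $F$ would converge on $[-1,1]$ to that of the same limit. By the continuity theorem of Curtiss (1942), $F$ would converge weakly to that limit as well, a contradiction. This proves (i).

Let $0<\beta_0<\beta$. If $d_{\rm L}(F_i,F_i^*)<\beta_0$, then $F_i^*$ gives probability at least $1-\rho-2\beta_0$ to $\mathcal I_i$. Since $F_i^*$ is the true conditional distribution under (8), part (i) shows that the average coverage under (8) is at least $1-\rho-2\beta_0-o(1)$. The intervals are label-free, so their coverage under (1) is the same. Letting $\beta_0\to0$ proves (ii). ∎
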